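\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{defin}{\sc {Definition}}[section]
\newtheorem{definition}[defin]{\sc {Definition}}
\newtheorem{theorem}[defin]{\sc {Theorem}}
\newtheorem{lemma}[defin]{\sc {Lemma}}
\newtheorem{proposition}[defin]{\sc {Proposition}}
\newtheorem{remark}[defin]{\sc {Remark}}
\newtheorem{example}[defin]{\sc {Example}}

\begin{document}
\title{Cooperation under Private Monitoring and\\ Privately Known Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the repeated Prisoner's Dilemma with noisy, conditionally independent private signals, strategies that ignore the discount factors cannot sustain any cooperation among all patient players. Is it enough that each player knows his own discount factor? We show that it is. Fix any informative, conditionally independent monitoring and any interior feasible and individually rational payoff. We construct strategies, each depending only on its owner's discount factor, that form an exact equilibrium with this payoff whenever both discount factors exceed a threshold. They use no communication channel and no public randomization.

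The result follows from a theorem on two-player games which, under two linear conditions on the signals, converts block equilibria into such ex post equilibria. With the block constructions of H\"orner and Olszewski and of Sugaya, it yields the interior folk theorem for general two-player games in two cases: almost perfect monitoring in which signals are actions, and generic monitoring with enough signals in which the players have equally many action--signal pairs. In contrast, if a player may hold any belief about his own discount factor on some interval, however short, then every ex post equilibrium of the Prisoner's Dilemma with conditionally independent, full-support signals prescribes permanent defection.
\end{abstract}

\newpage
\tableofcontents

\newpage
\section{Introduction}

When the players of the repeated Prisoner's Dilemma observe each other's actions, one pair of strategies sustains cooperation for all high discount factors. When each of them observes only a noisy private signal, the known folk theorems need much more information. The equilibria of Piccione (2002), Ely and V\"alim\"aki (2002), Matsushima (2004), H\"orner and Olszewski (2006) and Sugaya (2022) keep a player exactly indifferent between rewarding and punishing his opponent. To arrange this, the opponent must use the exact value of the player's discount factor. Can they cooperate if he does not know it?

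Maor (2010) and Maor and Solan (2015) study repeated games in which each player knows his own discount factor and has arbitrary beliefs about the other's. They assume perfect monitoring, and characterize the beliefs under which grim-trigger strategies form an equilibrium. Cavounidis, Ghosh, H\"orner, Solan and Takahashi (2025) study Blackwell equilibria, that is, single strategy profiles that are equilibria for all high discount factors. Under private monitoring their conclusion is negative: if the signals are noisy and conditionally independent, then in every Blackwell equilibrium of the Prisoner's Dilemma the players always defect.\footnote{They mention an unpublished note on players who know only their own discount factors. We have not seen that note.} This suggests that cooperation under private monitoring depends on exact knowledge of the other player's patience.

We show that it does not. We adopt the information structure of Maor (2010), restricted to discount factors above a threshold, and let each player's behavior depend on his own discount factor. The strategies we construct form an equilibrium for every pair of such discount factors, so they form a Bayesian equilibrium whatever the hierarchies of beliefs are. The equilibrium is exact, and so is the target payoff. The ratio of the two discount rates is unrestricted. The players have no public signal, and no means of communication except their noisily observed actions.

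The main result, Theorem \ref{main}, applies to any two-player game whose monitoring satisfies two linear conditions. It says that every payoff supported by the block construction of the complete information literature can be obtained in this way. For the Prisoner's Dilemma with conditionally independent signals, at any noise level at which the signals are informative, we deduce a self-contained folk theorem (Theorem \ref{pd}). For general two-player games we deduce a folk theorem from the constructions of H\"orner and Olszewski and of Sugaya, under restrictions on the signal sets (Theorem \ref{folk}). Ex post folk theorems are known for finitely many payoff states and a common known discount factor; see H\"orner and Lovo (2009) and, for private monitoring, Sugaya and Yamamoto (2020). Here a continuum of types must all be indifferent against the same behavior of the opponent.

The proof has three parts. First, each player runs a scheme that would make his opponent indifferent if there were no discounting within long rounds. He records the error as a debt, which is a known function of the unknown discount factor. Second, the opponent reports the binary digits of his discount factor, one new digit in each round. Each debt is repaid by a stream of payments whose value lies below the debt and touches it at the reported discount factor. Thus a truthful player is repaid exactly and any other player is repaid less. This uses the tangent construction of proper scoring rules (Savage, 1971), adapted to a report that is never completed.

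The third part deals with private monitoring. The digits are received with noise, so the payments must be based on unbiased estimates. But the payments reveal the errors in these estimates, and a player who learns of an error will distort his later digits. We therefore split each signal into many weak, conditionally independent copies, and use each copy only once. A late digit has little effect on the payments, so very weak copies of it suffice, and it seldom has to be reported again. In this way two reports per round maintain a supply of unused copies of every digit reported so far. The splitting is a garbling in the sense of Blackwell (1953), and its purpose resembles that of the reusable holdout of Dwork et al.\ (2015).

Finally, we examine two of the assumptions. With public randomization, one of the two conditions on the monitoring can be dropped. Knowledge of one's own discount factor cannot be dropped: if a player may hold any belief about it on some interval, then the negative conclusion for the Prisoner's Dilemma returns (Theorem \ref{anti}).

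\section{The Model}
\label{model}

There are two players. When $i$ is one of them, $j$ is the other. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$, a finite signal set $Y_i$, and a payoff function $u_i:A\to\mathbb R$, where $A=A_1\times A_2$. In each stage $t=0,1,\dots$ the players choose $a^t\in A$, and a pair of signals is drawn from $\pi(\cdot\mid a^t)\in\Delta(Y_1\times Y_2)$. Each player observes only his own action and his own signal.

Denote the marginals of $\pi$ by $\pi_1,\pi_2$. The monitoring is \emph{conditionally independent} if $\pi(y_1,y_2\mid a)=\pi_1(y_1\mid a)\pi_2(y_2\mid a)$ for all $y$ and $a$. It has \emph{full support} if all the numbers $\pi_i(y_i\mid a)$ are positive. Denote by $V^*$ the set of vectors $v$ in the convex hull of $u(A)$ such that $v_i\ge\min_{\alpha_j\in\Delta(A_j)}\max_{a_i}u_i(a_i,\alpha_j)$ for $i=1,2$.

As in Maor (2010), we distinguish courses of action from strategies. A \emph{course of action} $s_i$ maps the private histories of player $i$ to $\Delta(A_i)$. By Kuhn's theorem, we may describe it using private lotteries whose outcomes the player remembers. The payoff of player $i$ with discount factor $\lambda_i$ is
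$$\gamma_i(s_1,s_2;\lambda_i)=(1-\lambda_i)\,E_{s_1,s_2}\Big[\sum_{t\ge0}\lambda_i^t\,u_i(a^t)\Big].$$
A \emph{strategy} $\sigma_i$ is a Borel map from player $i$'s own discount factor to his courses of action.

\begin{definition}
A pair $(\sigma_1,\sigma_2)$ is an \emph{ex post equilibrium above $\bar\lambda$ with payoff $v$} if, for every $(\lambda_1,\lambda_2)\in[\bar\lambda,1)^2$, the pair $(\sigma_1(\lambda_1),\sigma_2(\lambda_2))$ is a Nash equilibrium of the repeated game with discount factors $\lambda_1,\lambda_2$, and its payoff is $v$.
\end{definition}

\begin{remark}
\begin{enumerate}
\item Take any belief space in which the discount factors lie in $[\bar\lambda,1)$ and each player knows his own. Playing $\sigma_i(\lambda_i(\omega))$ in the state $\omega$ is a best reply to every type of the opponent. Hence it defines a Bayesian equilibrium with payoff $v$ in every state. No common prior is needed.
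\item Under full support a player never detects a deviation of his opponent. Hence $\sigma_i(\lambda_i)$ is optimal after every private history at which player $i$ has not himself deviated. Replacing his play after his own deviations by a best reply to his beliefs gives sequential rationality and leaves the outcome unchanged, as in Sekiguchi (1997).
\end{enumerate}
\end{remark}

We use two conditions on the monitoring, each required for $i=1,2$.
\begin{itemize}
\item[(M1)] For every $a_j$, the vectors $\pi_j(\cdot\mid a_i,a_j)$, $a_i\in A_i$, are linearly independent.
\item[(M2)] There are a mixed action $\alpha_j$, a surjection $\mu:A_i\to\{-1,1\}$ and a function $\xi:A_j\times Y_j\to\mathbb R$ such that, for every $(a_i,y_i)$,
\begin{equation}\label{m2}
\sum_{a_j,y_j}\alpha_j(a_j)\,\pi(y_i,y_j\mid a_i,a_j)\,\big(\xi(a_j,y_j)-\mu(a_i)\big)=0.
\end{equation}
\end{itemize}
Condition (M1) is the usual identifiability condition. It implies that every $F:A\to\mathbb R$ has an \emph{estimate} $\hat F:A_j\times Y_j\to\mathbb R$, meaning that $E[\hat F(a_j,y_j)\mid a]=F(a)$ for all $a\in A$. Condition (M2) says that player $i$ can send a bit $\mu(a_i)$, and that $\xi$ is an unbiased estimate of this bit even conditionally on player $i$'s own signal. Statistics about which the opponent learns nothing from his signal are also used by Fong, Gossner, H\"orner and Sannikov (2011).

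\begin{lemma}
\label{conditions}
Conditions (M1) and (M2) hold in each of the following cases.
\begin{enumerate}
\item The monitoring is conditionally independent and satisfies (M1).
\item $Y_i=A_j$ for $i=1,2$, and each signal equals the opponent's action with probability sufficiently close to $1$.
\item $|Y_i|\ge|A_j|$ for $i=1,2$, $|A_1||Y_1|=|A_2||Y_2|$, and $\pi$ lies outside a closed set of measure zero.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof: } In case 1, take any $\alpha_j$, any surjection $\mu$, and $\xi=\hat\mu$.

In the other cases, let $\Pi$ be the square matrix with rows $(a_1,y_1)$, columns $(a_2,y_2)$ and entries $\pi(y_1,y_2\mid a_1,a_2)$. If $\Pi$ is invertible, then (\ref{m2}) has a solution $\xi$ when $\alpha_j$ is uniform. Under perfect monitoring, (M1) holds and $\Pi$ is a permutation matrix. Both (M1) and invertibility are open conditions, which gives case 2.

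In case 3, (M1) fails only on a proper algebraic subset. It remains to show that $\det\Pi$ is not identically zero on the affine space of matrices in which each $(a_1,a_2)$-block sums to $1$. Replace the first row of each group of rows by the sum of that group, and do the same for the columns. This identifies the space with the matrices having a specified $|A_1|\times|A_2|$ submatrix of ones. Further row and column operations turn that submatrix into one with a single $1$ and zeros elsewhere. The order of $\Pi$ is at least $|A_1||A_2|\ge|A_1|+|A_2|$, so this submatrix can be completed to a permutation matrix. $\Box$

\section{Main Result: From Block Equilibria to Ex Post Equilibria}

\subsection{The Complete Information Case}

With a known discount factor, folk theorems under private monitoring are proved by dividing time into blocks of $T$ stages. In each block player $j$ uses either a course of action $s_j^+$, which is good for player $i$, or a course of action $s_j^-$, which is bad for him. Player $j$ then adjusts player $i$'s continuation payoff according to what he has observed. The following definition is an undiscounted form of this structure, which is due to H\"orner and Olszewski (2006). Write $H_j=(A_j\times Y_j)^T$.

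\begin{definition}
\label{block}
A vector $v\in\mathbb R^2$ is \emph{block-supported} if there are $T\ge1$ and, for $i=1,2$, $T$-stage courses of action $s_i^+,s_i^-$ and functions $\zeta_i^+:H_j\to(-\infty,0)$ and $\zeta_i^-:H_j\to(0,\infty)$ with the following property. For $\star\in\{+,-\}$ and every $T$-stage course of action $s_i$,
\begin{equation}\label{blockineq}
E_{s_i,s_j^\star}\Big[\sum_{t<T}\big(u_i(a^t)-v_i\big)+\zeta_i^\star(h_j)\Big]\le0,
\end{equation}
with equality when $s_i\in\{s_i^+,s_i^-\}$.
\end{definition}

The amount $\zeta_i^\star$ can be paid only through future play. To pay exactly this amount, the usual construction needs the value of $\lambda_i$.

\subsection{The Incomplete Information Case}

The next theorem removes that need.

\begin{theorem}
\label{main}
Assume (M1) and (M2), and let $v$ be block-supported. Then there are $\bar\lambda<1$ and an ex post equilibrium above $\bar\lambda$ with payoff $v$.
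\end{theorem}

We prove the theorem in Section \ref{construction}. In Sections \ref{prisoner} and \ref{general} we identify block-supported payoffs.

\section{Constructing the Equilibrium}
\label{construction}

By subtracting constants from the payoffs, we may assume that $v=0$. We describe how player $i$ reports his discount factor and how player $j$ keeps his account. The same procedure runs simultaneously with the roles exchanged. All constants are chosen to serve both players. Let $X\ge1$ be a bound on $|\xi|$.

\subsection{Preliminaries --- Copies of a Report}

Suppose that player $j$ plays $\alpha_j$ and player $i$ plays $a_i$. We call $\mu(a_i)$ the \emph{report} of player $i$.

\begin{lemma}
\label{split}
Let $\epsilon_1,\dots,\epsilon_K\in(0,1)$ satisfy $\sum_q\epsilon_q\le1/X$. Using $(a_j,y_j)$ and a private lottery, player $j$ can generate variables $w_q\in\{-1/\epsilon_q,1/\epsilon_q\}$, $q=1,\dots,K$, which, conditionally on $(a_i,y_i)$, are independent and have mean $\mu(a_i)$.
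\end{lemma}

We call $w_q$ a \emph{copy} of the report, of \emph{size} $1/\epsilon_q$.

\medskip
\noindent\textbf{Proof: } For $z\in\{-1,1\}^K$ put $P_\pm(z)=\prod_q(1\pm\epsilon_qz_q)/2$. Since $\tanh$ is increasing and subadditive on $[0,\infty)$,
$$\frac{|P_+(z)-P_-(z)|}{P_+(z)+P_-(z)}=\Big|\tanh\Big(\sum_qz_q\tanh^{-1}\epsilon_q\Big)\Big|\le\sum_q\epsilon_q\le\frac1X.$$
Hence $\frac{1+\xi}2P_++\frac{1-\xi}2P_-$ is a probability distribution for every realization of $\xi$. Player $j$ draws $z$ from it and sets $w_q=z_q/\epsilon_q$. By (\ref{m2}), the law of $z$ given $(a_i,y_i)$ is $P_+$ if $\mu(a_i)=1$, and $P_-$ if $\mu(a_i)=-1$. $\Box$

\medskip
Our payments will be nonlinear functions of more and more reports, and their estimates must remain bounded. For $n\ge1$ set
$$W_n=8Xn^2,\qquad R_n=4n^2W_n,$$
and let $\mathbb D_\ell=\{m\in\mathbb C^\ell:|m_n|<R_n\mbox{ for all }n\le\ell\}$. All the holomorphic functions below are real at real points.

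\begin{lemma}
\label{multilinear}
Let $F$ be holomorphic on $\mathbb D_\ell$ with $|F|\le B$. Let $\tilde F$ be the multilinear polynomial that agrees with $F$ on $\{-1,1\}^\ell$. Then $|\tilde F(w)|\le2B$ whenever $|w_n|\le W_n$ for all $n$. If $w_1,\dots,w_\ell$ are independent with means $m_n\in\{-1,1\}$, then $E\tilde F(w)=F(m)$.
\end{lemma}

\noindent\textbf{Proof: } Write $F(m)=\sum_\nu c_\nu m^\nu$, where $\nu$ runs over multi-indices. By Cauchy's inequalities, $|c_\nu|\le B\prod_nR_n^{-\nu_n}$. The polynomial $\tilde F$ is obtained by reducing every exponent modulo $2$. Since $W_n\ge1$ and $\sum_n1/(4n^2)<1/2$,
$$|\tilde F(w)|\le\sum_\nu|c_\nu|\prod_nW_n^{\nu_n}\le B\prod_n\Big(1-\frac1{4n^2}\Big)^{-1}\le2B.$$
The last claim follows from multilinearity. $\Box$

\subsection{Preliminaries --- Repaying a Debt}

For a small $r>0$, let $J=[1-2r,1]$. A sequence of digits $m\in\{-1,1\}^{\mathbb N}$ represents the point $k(m)=\lim_\ell k_\ell(m)$, where
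$$k_\ell(m)=1-r+r\sum_{n=1}^\ell2^{-n}m_n.$$
Every point of $J$ has such a representation. Let $O=\{\beta\in\mathbb C:|\beta-1|<1/4\}$.

In the next lemma, $g(\beta)$ is a debt owed in round $s$ to a player whose discount factor per round is $\beta$. The installment $p_q$ is paid in round $s+q$, and depends only on the digits reported by then.

\begin{lemma}
\label{repay}
There are an absolute constant $C$ and a number $r\in(0,1/20]$, depending only on $X$, with the following property. Let $s\ge1$, and let $g$ be holomorphic on $O$ with $|g|\le G$. Then there are holomorphic functions $p_q$ on $\mathbb D_{s+q}$, $q\ge0$, such that $|p_q|\le CG(3/4)^q$ and, for all $m\in\{-1,1\}^{\mathbb N}$ and $\beta\in J$,
$$\sum_{q\ge0}\beta^qp_q(m_1,\dots,m_{s+q})\le g(\beta),$$
with equality if $\beta=k(m)$.
\end{lemma}

\noindent\textbf{Proof: } By scaling, assume that $G=1$. Let $\rho\le1/30$ be a positive absolute constant, to be fixed below. Choose $r\le\rho$ so that $r2^{-n}R_n\le\rho(2/3)^n$ for all $n$. This is possible because $R_n$ grows polynomially.

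Let $O'$ be the closed disc $|\beta-1|\le3\rho$, which contains $J$. For complex digits with $|m_n|<R_n$, put $\kappa_q=k_{s+q}(m)$. Then
$$\kappa_q\in O'\quad(q\ge0),\qquad|\kappa_q-\kappa_{q-1}|\le\rho(2/3)^q\quad(q\ge1).$$
By Cauchy's inequality, $|g''|\le100$ on $O'$. Thus $f_0(\beta)=g(\beta)+100\beta^2$ satisfies $|f_0''|\le300$ on $O'$ and $f_0''\ge100$ on $J$. Define recursively
$$f_{q+1}(\beta)=f_q(\beta)-\beta^q\big(b_q+c_q(\beta-\kappa_q)\big),$$
where
$$b_q=\frac{f_q(\kappa_q)}{\kappa_q^q},\qquad c_q=\frac{f_q'(\kappa_q)}{\kappa_q^q}-\frac{qf_q(\kappa_q)}{\kappa_q^{q+1}}.$$
These coefficients are holomorphic in $m_1,\dots,m_{s+q}$, and they are chosen so that
\begin{equation}\label{double}
f_{q+1}(\kappa_q)=f_{q+1}'(\kappa_q)=0.
\end{equation}

We claim that, if $\rho$ is small enough, then $|f_q''-f_0''|\le100$ on $O'$ for all $q\ge1$. This holds for $q=1$, because $f_1-f_0$ is affine. Suppose that it holds up to some $q\ge1$. Then $|f_q''|\le400$ on $O'$, and $f_q$ has a double zero at $\kappa_{q-1}$. Hence both $|f_q(\kappa_q)|$ and $|f_q'(\kappa_q)|$ are at most $400\rho(2/3)^q$. Since $9/10\le|\beta|\le11/10$ on $O'$, there are absolute constants $C_1,C_2$, independent of $\rho$, such that
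\begin{equation}\label{coef}
|b_q|,|c_q|\le C_1\rho\,q\Big(\frac{20}{27}\Big)^q,\qquad\sup_{O'}|f_{q+1}''-f_q''|\le C_2\rho\,q^3\Big(\frac{22}{27}\Big)^q.
\end{equation}
Fix $\rho$ so that $C_2\rho\sum_qq^3(22/27)^q\le100$. Summing the second bound gives the claim for $q+1$.

By (\ref{coef}), the functions $f_q$ converge uniformly on $O'$, together with their first two derivatives, to
$$f(\beta)=g(\beta)-\sum_{q\ge0}\beta^qp_q,\qquad p_q=b_q-c_q\kappa_q+c_{q-1}-100\cdot\mathbf 1_{\{q=2\}},$$
where $c_{-1}=0$. The coefficients $b_0,c_0$ are bounded by absolute constants, and $20/27<3/4$. Therefore $|p_q|\le C(3/4)^q$ for an absolute constant $C$.

Now let $m\in\{-1,1\}^{\mathbb N}$. By the claim, $f''\ge0$ on $J$. By (\ref{double}), $f$ and $f'$ vanish at $k(m)\in J$. Hence $f\ge0$ on $J$, with equality at $k(m)$. $\Box$

\subsection{The Strategies}
\label{strategies}

Take $T$, $s_i^\pm$ and $\zeta_i^\pm$ from Definition \ref{block}, and fix constants $\epsilon,L$ with $0<\epsilon\le|\zeta_i^\pm|\le L$. Take $C$ and $r$ from Lemma \ref{repay}.

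Let $a_i(\pm1)$ maximize $u_i(\cdot,\alpha_j)$ among the actions whose report is $\pm1$, and write $u_i(a_i(\pm1),\alpha_j)=d_0\pm d_1$. Then
\begin{equation}\label{reportcost}
u_i(a_i,\alpha_j)\le d_0+d_1\mu(a_i)\quad\mbox{for all }a_i,
\end{equation}
with equality for $a_i(1)$ and $a_i(-1)$. Let $U$ be a bound on both $|\hat u_i|$ and $|d_0|+6X|d_1|$. Set
$$G=2(5U+TU+5L),\qquad Q=24CG,$$
and choose an integer $M$ such that
\begin{equation}\label{M}
\epsilon M\ge8CG+Q(1+36X^2)/2.
\end{equation}
Finally, put $N=4+MT$ and $\bar\lambda=(1-2r)^{1/N}$.

\medskip
\noindent\textbf{Rounds.} Time is divided into rounds $\ell=1,2,\dots$ of $N$ stages, numbered $0,\dots,N-1$ within each round. Stages $0,1$ are the reporting stages of player 1, and stages $2,3$ are those of player 2. The remaining stages form blocks $b=0,\dots,M-1$. Block $b$ begins at stage $t_b=4+bT$.

In round $\ell$, the first reporting stage of a player concerns digit $\ell$. The second concerns a digit $n(\ell)\le\ell$, which has already been reported. To define $n(\ell)$, choose pairwise disjoint residue classes $I_1,I_2,\dots$, where the modulus of $I_n$ is the power of $2$ in $[2n^2,4n^2)$. They can be chosen one after another, because each modulus divides the next and $\sum_n1/(2n^2)<1$. Put $n(\ell)=n$ if $\ell\in I_n$ and $n\le\ell$, and put $n(\ell)=1$ if there is no such $n$. Thus every report of digit $n$ is replaced within $4n^2$ rounds.

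\medskip
\noindent\textbf{Reports.} Player $i$, whose discount factor is $\lambda_i\in[\bar\lambda,1)$, takes the lexicographically largest digit sequence $m$ with $k(m)=\lambda_i^N$. In his two reporting stages of round $\ell$ he plays $a_i(m_\ell)$ and $a_i(m_{n(\ell)})$. This is the only use he makes of his discount factor.

\medskip
\noindent\textbf{Copies.} In these stages player $j$ plays $\alpha_j$. By Lemma \ref{split}, he turns each report of digit $n$ into three \emph{strong} copies of size $6X$ and $4n^2$ \emph{weak} copies of size $W_n$. The lemma applies because $3/(6X)+4n^2/W_n=1/X$. He makes no other use of his action and signal in these stages.

\medskip
\noindent\textbf{Payment.} At the beginning of round $\ell$, player $j$ has recorded debts $g_1,\dots,g_\ell$, which are holomorphic on $O$ and bounded by $G$. The first debt is $g_1=0$. Let $p_q^s$ be the installments that Lemma \ref{repay} assigns to $s$ and $g_s$, and put
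$$F_\ell=\sum_{s=1}^\ell p^s_{\ell-s}.$$
This function is holomorphic on $\mathbb D_\ell$ and bounded by $4CG$.

After the reporting stages, player $j$ takes, for each $n\le\ell$, an unused weak copy $w_n$ of the latest report of digit $n$. The schedule guarantees that one is available. He also takes the second strong copy $w'$ of the new report of digit $n(\ell)$, and the third strong copy $w''$ of the report that it replaces. The \emph{payment} of round $\ell$ is
\begin{equation}\label{payment}
x_\ell=\tilde F_\ell(w_1,\dots,w_\ell)-Q\,\frac{1-w'w''}2.
\end{equation}
The last term is a fine for changing a report. By Lemma \ref{multilinear} and (\ref{M}), $|x_\ell|\le\epsilon M$.

\medskip
\noindent\textbf{Delivery.} Player $j$ sets $z_0=0$. In block $b$ he plays $s_j^+$ if $z_b\ge0$, and $s_j^-$ if $z_b<0$. Let $\zeta_b$ be the value of the corresponding function $\zeta_i^\pm$ at his history in this block. He then sets
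\begin{equation}\label{ledger}
z_{b+1}=z_b+\zeta_b+x_\ell/M.
\end{equation}
The increment lies in $[-2L,0]$ when $z_b\ge0$, and in $[0,2L]$ when $z_b<0$. Hence $|z_b|\le2L$ for all $b$.

\medskip
\noindent\textbf{The new debt.} For each stage $t$ of the round, player $j$ computes an estimate $\tilde u_t$ of player $i$'s payoff. In a reporting stage of player $i$, he sets $\tilde u_t=d_0+d_1w$, where $w$ is the first strong copy of that report. In every other stage, he sets $\tilde u_t=\hat u_i(a_j,y_j)$. Using principal powers on $O$, define $\theta(\beta)=\frac1M\sum_b\beta^{t_b/N}$ and
\begin{align*}
e_\ell(\beta)={}&\sum_{t=0}^3\beta^{t/N}\tilde u_t+\sum_b\sum_{t=t_b}^{t_b+T-1}\big(\beta^{t/N}-\beta^{t_b/N}\big)\tilde u_t\\
&-\sum_b\beta^{t_b/N}(z_{b+1}-z_b).
\end{align*}
The new debt is
\begin{equation}\label{debt}
g_{\ell+1}(\beta)=-\frac{e_\ell(\beta)}{\beta\,\theta(\beta)}.
\end{equation}

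We must check that $|g_{\ell+1}|\le G$. For $\beta\in O$ and $p,p'\in[0,1]$, the binomial series gives $|\beta^p-1|\le1/4$, and differentiation in $p$ gives $|\beta^p-\beta^{p'}|\le|p-p'|$. So the first sum in $e_\ell$ is at most $5U$ in absolute value. The second has fewer than $N$ terms, each at most $TU/N$. Summation by parts bounds the third by $2L(5/4+1)\le5L$. Since $|\beta\theta(\beta)|\ge9/16$, we get $|g_{\ell+1}|\le G$.

By induction on $\ell$, all these bounds hold for every realization of the signals and the lotteries, so the strategies are well defined. They are Borel, since the play up to any stage depends on finitely many digits.

\subsection{Proof of Theorem \ref{main}}

Fix $\lambda_i,\lambda_j\in[\bar\lambda,1)$, and put $\beta=\lambda_i^N\in J$. Let player $j$ follow $\sigma_j(\lambda_j)$, and let player $i$ use any course of action. We show that player $i$'s payoff is at most $0$, and that it equals $0$ if he follows $\sigma_i(\lambda_i)$. All the series below converge absolutely, since $\beta<1$ and the debts and payments are uniformly bounded.

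Denote by $m^\ell=(m^\ell_1,\dots,m^\ell_\ell)$ the latest reports of player $i$ after the reporting stages of round $\ell$. Put $\chi_\ell=1$ if his second report in round $\ell$ differs from the report that it replaces, and $\chi_\ell=0$ otherwise.

\medskip
\noindent\textbf{Step 1: The expected payment.} Consider a reporting stage of player $i$. The action and signal of player $j$ in this stage affect the later play only through $y_i$ and the copies. By Lemma \ref{split}, given everything that happened before the stage and given $(a_i,y_i)$, the copies are independent, and each has the two-point law whose mean is the report. Nothing depends on a copy before it is used, and each copy is used at most once.

Therefore, if we omit $j$'s actions and signals in $i$'s reporting stages, we obtain the same joint law by drawing each copy only when it is used, independently of the past given its report. The function $F_\ell$ is determined before the copies in (\ref{payment}) are used. Hence Lemma \ref{multilinear} gives
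\begin{equation}\label{step1}
E[x_\ell]=E\big[F_\ell(m^\ell)-Q\chi_\ell\big].
\end{equation}

\medskip
\noindent\textbf{Step 2: The payoff in a round.} Write $u_t$ for player $i$'s payoff in stage $t$ of round $\ell$. In his own reporting stages, $E[u_t]\le E[\tilde u_t]$ by (\ref{reportcost}). In all other stages, $E[u_t]=E[\tilde u_t]$. By (\ref{ledger}), with sums over the stages of block $b$,
\begin{align*}
\sum_t\lambda_i^tu_t={}&\lambda_i^{t_b}\Big(\sum_tu_t+\zeta_b\Big)+\sum_t(\lambda_i^t-\lambda_i^{t_b})u_t\\
&+\lambda_i^{t_b}\Big(\frac{x_\ell}M-(z_{b+1}-z_b)\Big).
\end{align*}
Conditionally on both players' histories and lotteries before the block, player $j$ uses $s_j^+$ or $s_j^-$, and player $i$ uses some $T$-stage course of action. By (\ref{blockineq}), the first term on the right has nonpositive expectation. Summing over the round,
$$E\Big[\sum_{t<N}\lambda_i^tu_t\Big]\le E\big[\theta(\beta)x_\ell+e_\ell(\beta)\big].$$
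Multiply by $\beta^{\ell-1}$ and sum over $\ell$. Using (\ref{debt}), (\ref{step1}) and $g_1=0$, we obtain
\begin{equation}\label{step2}
\frac{\gamma_i}{1-\lambda_i}\le\theta(\beta)\,E\Big[\sum_{\ell\ge1}\beta^{\ell-1}\big(F_\ell(m^\ell)-Q\chi_\ell-g_\ell(\beta)\big)\Big].
\end{equation}
Equality holds if player $i$ reports with the actions $a_i(\pm1)$ and uses $s_i^+$ or $s_i^-$ in every block. In particular, it holds under $\sigma_i(\lambda_i)$.

\medskip
\noindent\textbf{Step 3: The payments do not exceed the debts.} We show that the sum in (\ref{step2}) is nonpositive along every play. For each $s$, define an infinite digit sequence $\bar m^s$ by $\bar m^s_n=m_n^{\max\{s,n\}}$. By Lemma \ref{repay},
\begin{equation}\label{onedebt}
\sum_{\ell\ge s}\beta^{\ell-1}p^s_{\ell-s}(\bar m^s)\le\beta^{s-1}g_s(\beta).
\end{equation}
If no report is changed in rounds $s+1,\dots,\ell$, then $m^\ell$ consists of the first $\ell$ digits of $\bar m^s$. Therefore
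$$p^s_{\ell-s}(m^\ell)\le p^s_{\ell-s}(\bar m^s)+2CG(3/4)^{\ell-s}\sum_{s<t\le\ell}\chi_t.$$
Multiply by $\beta^{\ell-1}$ and sum over all pairs $s\le\ell$. The resulting coefficient of $\chi_t$ is at most
$$2CG\beta^{t-1}\sum_{s,\ell:\;s<t\le\ell}(3/4)^{\ell-s}\le2CG\beta^{t-1}\sum_{q\ge1}q(3/4)^q=Q\beta^{t-1}.$$
Together with (\ref{onedebt}), this gives
$$\sum_\ell\beta^{\ell-1}F_\ell(m^\ell)\le\sum_s\beta^{s-1}g_s(\beta)+Q\sum_t\beta^{t-1}\chi_t.$$
Since $\theta(\beta)>0$, it follows from (\ref{step2}) that $\gamma_i\le0$.

Under $\sigma_i(\lambda_i)$ no report is ever changed, and $k(\bar m^s)=\beta$ for every $s$. Then all the inequalities in this step are equalities, and $\gamma_i=0$. $\Box$

\section{Prisoner's Dilemma}
\label{prisoner}

We first give a sufficient condition for a payoff to be block-supported under conditional independence. It is a version of the review-strategy construction of Matsushima (2004); see also Yamamoto (2012). We include a direct proof.

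\begin{proposition}
\label{review}
Assume that the monitoring is conditionally independent and satisfies (M1). Let $(a^{+,t})_{t<T_0}$ and $(a^{-,t})_{t<T_0}$ be sequences of action profiles such that, for $i=1,2$,
$$\min_{\star\in\{+,-\}}\frac1{T_0}\sum_tu_i(a_i^{\star,t},a_j^{+,t})>v_i>\frac1{T_0}\sum_t\max_{a_i}u_i(a_i,a_j^{-,t}).$$
Then $v$ is block-supported.
\end{proposition}

\noindent\textbf{Proof: } Assume that $v=0$. Repeat the sequences periodically up to a large multiple $T$ of $T_0$. Let $s_i^\pm$ play the sequence $a_i^\pm$ regardless of the signals. Let $S$ be the sum of player $j$'s estimates $\hat u_i$ over the $T$ stages, and put
$$\zeta_0^+=\min\{-S,-1\},\qquad\zeta_0^-=\max\{-S,1\}.$$
Fix $\star\in\{+,-\}$. For $b\in A_i^T$, let $\Phi(b)$ be the expectation of $S+\zeta_0^\star$ when player $i$ plays the sequence $b$ against $s_j^\star$.

If $\star=+$, then $\Phi(b)=E\min\{0,S-1\}\le0$, and $E[S]/T$ is a positive constant for each of $b=a_i^+$ and $b=a_i^-$. If $\star=-$, then $\Phi(b)=E\max\{0,S+1\}$, and $E[S]/T$ is below a negative constant for every $b$. By Hoeffding's inequality, there is $\eta>0$, exponentially small in $T$, such that in both cases $\Phi\le\eta$ everywhere and $|\Phi(a_i^\pm)|\le\eta$.

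Choose a stage $t^*$ at which $a_i^+$ and $a_i^-$ differ, or any stage if they coincide. Let $\Psi_0(b)=\Phi(a_i^+)$ if $b^{t^*}=a_i^{+,t^*}$, and $\Psi_0(b)=\Phi(a_i^-)$ otherwise. Define
$$\Psi(b)=\Psi_0(b)+2\eta\sum_{s,t<T}\mathbf 1_{\{b^s\ne a_i^{+,s}\}}\mathbf 1_{\{b^t\ne a_i^{-,t}\}}.$$
The double sum vanishes at $a_i^+$ and $a_i^-$, and is at least $1$ elsewhere. Hence $\Phi\le\Psi$, with equality at $a_i^+$ and $a_i^-$.

Each term of $\Psi$ involves at most two stages. Using one-stage estimates and their products, we obtain $\hat\Psi:H_j\to\mathbb R$ whose expectation under each $b$ is $\Psi(b)$, and which satisfies $|\hat\Psi|=O(\eta T^2)$. For large $T$ we have $|\hat\Psi|<1$, so $\zeta_i^\star=\zeta_0^\star-\hat\Psi$ has the required sign.

Now let player $i$ use any course of action. Player $j$'s actions are fixed and the signals are conditionally independent. Hence, given player $i$'s entire history, the law of player $j$'s signals is the same as when the realized sequence $b$ is played without regard to signals. The left side of (\ref{blockineq}) is therefore $E[\Phi(b)-\Psi(b)]$. It is nonpositive, and it vanishes for $s_i^+$ and $s_i^-$. $\Box$

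\medskip
By a Prisoner's Dilemma we mean a game with $A_i=\{C,D\}$ in which, writing a player's own action first,
$$u_i(D,C)>u_i(C,C)>u_i(D,D)>u_i(C,D).$$
Here (M1) says only that the signals are informative: $\pi_j(\cdot\mid C,a_j)\ne\pi_j(\cdot\mid D,a_j)$ for each $a_j$.

\begin{theorem}
\label{pd}
Consider a Prisoner's Dilemma with conditionally independent monitoring that satisfies (M1). For every $v$ in the interior of $V^*$, there are $\bar\lambda<1$ and an ex post equilibrium above $\bar\lambda$ with payoff $v$.
\end{theorem}

\noindent\textbf{Proof: } Choose a finite sequence $a^+$ of action profiles whose average payoff exceeds $v$ in both coordinates, and let $a^-$ be constantly $(D,D)$. The first inequality in Proposition \ref{review} holds because $D$ is dominant. The second holds because $v_i>u_i(D,D)$. Now apply Lemma \ref{conditions}(1) and Theorem \ref{main}. $\Box$

\begin{example}
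Take the payoffs used by Maor (2010):
$$\begin{array}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{D}&\multicolumn{1}{c}{C}\\ \cline{2-3}
D&1,1&4,0\\ \cline{2-3}
C&0,4&3,3\\ \cline{2-3}
\end{array}$$
Suppose that each player, independently, misreads the other's action with a fixed probability in $(0,1/2)$. By Cavounidis et al.\ (2025), every Blackwell equilibrium yields $(1,1)$. By Theorem \ref{pd}, for every $c\in(1,3)$, players who know only that the opponent's discount factor exceeds a threshold $\bar\lambda(c)$, and whose own discount factors exceed it, can obtain exactly $(c,c)$.
\end{example}

\section{General Two-Player Games}
\label{general}

For general games we use the block equilibria by which H\"orner and Olszewski (2006, Theorem 1) and Sugaya (2022) prove their two-player folk theorems. We state what their constructions provide. Nothing outside this section relies on it.

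\begin{theorem}[H\"orner and Olszewski; Sugaya]
\label{known}
Let $v$ be in the interior of $V^*$. Assume one of the following:
\begin{itemize}
\item[(a)] $Y_i=A_j$ for $i=1,2$, and each signal equals the opponent's action with probability sufficiently close to $1$, depending on $v$.
\item[(b)] The signal sets are sufficiently large and $\pi$ is generic.
\end{itemize}
Then there are $T$ and $\eta>0$ such that the following holds for every $\delta<1$ close enough to $1$. For $i=1,2$ there are $T$-stage courses of action $s_i^\pm$, numbers $v_i^-\le v_i-\eta$ and $v_i^+\ge v_i+\eta$, and continuation payoffs $\varphi_i^\pm:H_j\to[v_i^-,v_i^+]$ such that, for $\star\in\{+,-\}$,
$$\max_{s_i}E_{s_i,s_j^\star}\Big[(1-\delta)\sum_{t<T}\delta^tu_i(a^t)+\delta^T\varphi_i^\star(h_j)\Big]=v_i^\star,$$
and both $s_i^+$ and $s_i^-$ attain the maximum.
\end{theorem}

\begin{theorem}
\label{folk}
Let $v$ be in the interior of $V^*$. Assume either (a), or (b) together with $|A_1||Y_1|=|A_2||Y_2|$. Then there are $\bar\lambda<1$ and an ex post equilibrium above $\bar\lambda$ with payoff $v$.
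\end{theorem}

The signals may be correlated in both cases. The equality of cardinalities holds, for instance, when the players have equally many actions and equally many signals.

\medskip
\noindent\textbf{Proof: } Conditions (M1) and (M2) hold by Lemma \ref{conditions}. By Theorem \ref{main}, it suffices to show that $v$ is block-supported. Assume that $v=0$. Put $c=T(1-\delta)/(1-\delta^T)$ and
$$\zeta_i^\star=\sum_{t<T}(c\delta^t-1)\,\hat u_i(a_j^t,y_j^t)+\frac{c\,\delta^T}{1-\delta}\,(\varphi_i^\star-v_i^\star)-Tv_i^\star.$$
The left side of (\ref{blockineq}) then equals
$$\frac c{1-\delta}\left(E\Big[(1-\delta)\sum_{t<T}\delta^tu_i(a^t)+\delta^T\varphi_i^\star\Big]-v_i^\star\right),$$
which is nonpositive and vanishes for $s_i^\pm$. The last two terms of $\zeta_i^\star$ add up to at most $-T\eta$ when $\star=+$, and to at least $T\eta$ when $\star=-$. The first term tends to $0$ uniformly as $\delta\to1$. Hence the signs are as required for $\delta$ close to $1$. $\Box$

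\section{Generalizations and Limitations}

In this section we first remove (M2) at the price of public randomization. We then show that the players' knowledge of their own discount factors cannot be removed.

\subsection{Public Randomization}

With a public lottery, a debt can be settled by a single question, using the random price mechanism of Becker, DeGroot and Marschak (1964). No digits and no copies are needed.

\begin{theorem}
\label{prd}
If the players observe a public random variable, uniform on $[0,1]$, before every stage, then Theorem \ref{main} holds without (M2).
\end{theorem}

\noindent\textbf{Proof: } Take $r=1/20$ and any surjection $\mu:A_i\to\{-1,1\}$. Keep the rounds, the delivery and the debts of Section \ref{strategies}, but use $\tilde u_t=\hat u_i(a_j,y_j)$ in all stages. At the beginning of round $s$, a public number $k_s$ is drawn uniformly from $J$. In his first reporting stage, player $i$ reports $1$ if $\lambda_i^N\ge k_s$, and $-1$ otherwise. All other actions in the reporting stages are fixed arbitrarily. Let $\hat\mu_s$ be player $j$'s estimate of the report, which exists by (M1).

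As in Lemma \ref{repay}, $f(\beta)=g_s(\beta)+100G\beta^2$ is convex on $J$. Hence
$$f(\beta)=b+c\beta+\frac12\int_J|\beta-k|f''(k)\,dk\qquad(\beta\in J),$$
where $b$, $c$ and $f''\ge0$ are bounded by an absolute multiple of $G$. The coefficients of $1$, $\beta$ and $\beta^2$ in the polynomial
$$P_s(\beta)=b+c\beta-100G\beta^2+rf''(k_s)\,\hat\mu_s\,(\beta-k_s)$$
are paid in rounds $s$, $s+1$ and $s+2$, respectively. The payment $x_\ell$ is the sum of the coefficients due in round $\ell$. It is bounded independently of $M$, so we can choose $M$ such that $|x_\ell|\le\epsilon M$.

The debt $g_s$ is determined before $k_s$ is drawn. Therefore $E[P_s(\beta)]\le E[g_s(\beta)]$ at $\beta=\lambda_i^N$, with equality for the prescribed report. The computation in Step 2 gives
$$\frac{\gamma_i}{1-\lambda_i}\le\theta(\beta)\sum_s\beta^{s-1}E\big[P_s(\beta)-g_s(\beta)\big]\le0,$$
with equality for the prescribed course of action. $\Box$

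\subsection{Uncertainty about One's Own Discount Factor}

Maor (2010) also considers players who do not know their own discount factors, and finds that most of the analysis of grim-trigger strategies under perfect monitoring survives. Under private monitoring this change can eliminate all ex post cooperation.

Fix a compact interval $I\subset(0,1)$ of positive length. It may be as short, and as close to $1$, as we wish. A type of player $i$ is now a distribution $\nu_i\in\Delta(I)$. He receives no further information on his discount factor, and maximizes $\int\gamma_i(s_1,s_2;\lambda)\,d\nu_i(\lambda)$. A strategy is a Borel map from $\Delta(I)$ to courses of action.

\begin{theorem}
\label{anti}
Consider a Prisoner's Dilemma with conditionally independent monitoring of full support. If $(\sigma_1(\nu_1),\sigma_2(\nu_2))$ is a Nash equilibrium for every $(\nu_1,\nu_2)\in\Delta(I)^2$, then every type of each player defects in every stage with probability $1$.
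\end{theorem}

For strategies that do not depend on the type, this is the conclusion of Cavounidis et al.\ (2025). We follow them in combining the identity theorem with an argument of Matsushima (1991). The differentiability argument is what allows dependence on the type.

\medskip
\noindent\textbf{Proof: } Fix distinct points $\lambda^{(1)},\lambda^{(2)},\dots$ in $I$. For $q\in[1,2]^{\mathbb N}$, let $\nu(q)$ give $\lambda^{(n)}$ a probability proportional to $2^{-n}q_n$. Endow $[1,2]^{\mathbb N}$ with the product of the uniform measures. For a course of action $s_j$, put
$$V_i(q,s_j)=\max_{s_i}\sum_n2^{-n}q_n\,\gamma_i(s_i,s_j;\lambda^{(n)}).$$
The set of courses of action is compact in the product topology, so $V_i$ is continuous. It is convex in each $q_n$. Hence, for each $s_j$, all the derivatives $\partial V_i/\partial q_n$ exist for almost every $q$.

At such a point $q$, all the best replies of type $\nu(q)$ give the same value of $\gamma_i(\cdot\,;\lambda^{(n)})$, namely $2^n\partial V_i/\partial q_n$. The points $\lambda^{(n)}$ accumulate in $I$. By the identity theorem for power series, all these best replies give the same expected payoff in each stage. By Fubini's theorem, there is a pair of types such that each has this property against the other's course of action. Fix such a pair.

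At a private history of player $i$ that has positive probability, only one action can begin an optimal continuation. Otherwise there would be two best replies that differ only from this history on, one choosing $C$ there and the other $D$. Since $D$ is strictly dominant, their expected payoffs in that stage would differ.

We now show by induction that the play is deterministic. Suppose that the actions before stage $t$ are deterministic. By conditional independence, the two private histories at stage $t$ are independent. So player $i$ faces the same continuation problem at all his histories of positive probability. The optimal action is unique, and therefore he chooses the same action at all of them.

By full support, each of the two types follows his fixed sequence of actions after every sequence of signals, and hence whatever the opponent does. The only best reply to such a course of action is to defect in every stage. So both types always defect, regardless of their signals. Every type of either player is playing a best reply to one of these two types, and therefore always defects as well. $\Box$

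\end{document}
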